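# The asymptotically exact remainder in $L_2$ aggregation of density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study model selection aggregation of $M$ density estimators under the mean integrated squared error. The candidates are fixed or built on a separate part of the sample, and both they and the density are only assumed square integrable. We prove an oracle inequality with leading constant one whose remainder is determined by a scalar inequality between variance and entropy. For fixed candidates, this remainder is minimax up to a factor that tends to one as $M\to\infty$, uniformly in the sample size, on every class of densities closed under passing to less concentrated ones. A single aggregate, obtained nonconstructively, attains it on all these classes. We deduce the asymptotic minimax constants for $L_q$ balls, $2<q\le\infty$, and give an application to a multiple index model.

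*AMS subject classifications:* 62G07, 62G20, 62C20

*Key words and phrases:* Density estimation, aggregation, oracle inequality, exact minimax constant

## 1 Introduction

Given estimators $p_1,\dots,p_M$ of a density $p$, the aim of model selection aggregation is to build an estimator that does nearly as well as the best of them. The guarantee is an oracle inequality: the risk of the aggregate is at most a leading constant times the best risk, plus a remainder. With leading constant one, the smallest possible remainder is the price of aggregation (Tsybakov (2003)).

For the Kullback–Leibler loss the problem was treated by Yang (2000) and Catoni (2004); see also Lecué (2006) and Compton et al. (2026). For the $L_2$ loss, Samarov and Tsybakov (2005) obtained leading constant $1+C\log^{-1/4}M$ and remainder $C(\log M)^3/n$. They assumed that $p$ is bounded, that $M$ is at least polynomial in $n$, and that the $L_2$ and sup-norm errors of the candidates are suitably controlled. Juditsky, Rigollet and Tsybakov (2008) reached leading constant one and a remainder of order $L(\log M)/n$ when $p$ and the candidates have a known bound $L$. Bellec (2017) proved, with probability $1-e^{-x}$, the remainder $(4L+8L_0/3)(\log M+x)/n$, where $L$ bounds $p$, $L_0$ bounds the candidates, and neither needs to be known. His lower bound has the constant $L/24$. Birgé (2014) allowed unbounded densities and candidates, with a leading constant larger than one. To our knowledge, the minimax constant has not been determined, even for bounded densities.

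We introduce a functional $\rho(p,t)$ and show that, for fixed candidates and $t=(\log M)/(n+1)$, the price of aggregation is
$$\big(1+O(\log^{-1/4}M)\big)\,\rho(p,t).$$
The upper bound (Theorem 1) has leading constant one and holds for every square integrable $p$, with an aggregate that knows nothing about $p$. The lower bound (Theorem 2) concerns the worst candidates and the worst density among those no more concentrated than $p$. In particular, as $M\to\infty$ and $t\to0$, the minimax remainder is equivalent to
$$2Lt\quad\text{on }\{\|p\|_\infty\le L\},\qquad \kappa_qL^{q/(q-1)}t^{(q-2)/(q-1)}\quad\text{on }\{\|p\|_q\le L\},\ 2<q<\infty,$$
where $\kappa_q$ is the best constant in a scalar inequality. For bounded densities we also find the asymptotics when $t$ does not tend to zero.

All our bounds are in expectation. The aggregate of Theorem 1 comes from a duality argument and is not explicit. When a bound $L$ on $p$ is known, we give an explicit aggregate with remainder $2Lt$.

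Several tools are borrowed. Bounding risks by the chain rule for information is classical; see Yang and Barron (1999) and Xu and Raginsky (2020). Measuring only the information about the index of the best candidate follows Russo and Van Roy (2016). Such bounds were combined with minimax duality by Bubeck et al. (2015) and Hafez-Kolahi, Moniri and Kasaei (2022). Our lower bound uses orthogonal signals just below the identification threshold, as in the all-or-nothing phenomenon (Niles-Weed and Zadik (2020)). The main new steps are the identification of $\rho$ and the adaptation to $p$ without loss in the asymptotic constant.

## 2 An oracle inequality for square integrable densities

Let $\mathcal D$ be the set of square integrable probability densities on $\mathbf R^d$, and let $\|\cdot\|$ be the $L_2$ norm. We observe i.i.d. $X_1,\dots,X_n$ with density $p\in\mathcal D$, where $n=n_1+n_2$, $n_1\ge0$ and $n_2\ge1$. The candidates $p_1,\dots,p_M$, $M\ge2$, are arbitrary measurable functions of $(X_1,\dots,X_{n_1})$ with values in $L_2(\mathbf R^d)$. They are fixed if $n_1=0$. Set
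$$\bar n=n_2+1,\qquad t=\frac{\log M}{\bar n}.$$
The letter $C$ denotes absolute constants. The letter $V$ always denotes a nonnegative random variable with finitely many values, and $\operatorname{Ent}V=\mathbf E[V\log V]-\mathbf EV\log\mathbf EV$.

**Definition.** A *gauge* is a convex function $\Phi:[0,\infty)\to[0,\infty]$ that is finite near $0$ and satisfies $\Phi(0)=0$. For $\lambda>0$ and a gauge $\Phi$, the pair $(\lambda,\Phi)$ is *admissible* if
$$\operatorname{Var}V\le\lambda\operatorname{Ent}V+\mathbf E\Phi(V)\quad\text{for all }V.\tag{1}$$
For a function $f\ge0$, put
$$\rho(f,t)=\inf\Big\{\lambda t+\int\Phi(f(x))\,dx:\ (\lambda,\Phi)\text{ admissible}\Big\}.$$

**Remark 1.** By Lemma 1 below, the pair $(2u,(v-u)_+^2)$ is admissible for every $u>0$. Hence
$$\rho(p,t)\le\inf_{u>0}\big\{2ut+\|(p-u)_+\|^2\big\}\le\min\big\{2\|p\|_\infty t,\ \|p\|^2\big\}.\tag{2}$$
Conversely, suppose that on a set of measure $m$ the density $p$ dominates a function distributed as $V$ under the uniform law on that set. Since gauges are nondecreasing, (1) gives
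$$\rho(p,t)\ge m\operatorname{Var}V\quad\text{whenever }m\operatorname{Ent}V\le t.\tag{3}$$
In particular, $0<\rho(p,t)<\infty$ for all $p\in\mathcal D$.

**Theorem 1.** *For any candidates as above, there is an estimator $\tilde p$ such that, for all $p\in\mathcal D$,*
$$\mathbf E_p\|\tilde p-p\|^2\le\mathbf E_p\min_{1\le N\le M}\|p_N-p\|^2+\Big(1+\frac{C}{\log^{1/4}M}\Big)\rho(p,t).\tag{4}$$

With the split $n_2=\lfloor cn/\log M\rfloor$ of Samarov and Tsybakov (2005) and bounded $p$, the remainder in (4) is $O(\|p\|_\infty(\log M)^2/n)$. Their conditions on $M$ and on the candidates are not needed. Unlike theirs, our aggregate need not be one of the candidates. This is unavoidable with leading constant one (Bellec (2017), Theorem 2.1).

The proof uses four lemmas. The first describes the admissible pairs through the functions
$$G_{\lambda,u}(v)=(v-u)^2-\lambda\big(v\log(v/u)-v+u\big),\qquad G^+_{\lambda,u}=\max(G_{\lambda,u},0).$$

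**Lemma 1.** *For $\lambda>0$ and a gauge $\Phi$, the following are equivalent:*

*(a) $(\lambda,\Phi)$ is admissible;*

*(b) the inequality in (1) holds whenever $\mathbf EV>\lambda/2$;*

*(c) $\Phi\ge G_{\lambda,u}$ for some $u\in[\lambda/2,\lambda]$.*

*Moreover, for every $u\in[\lambda/2,\lambda]$ and every $V$,*
$$\operatorname{Var}V\le\lambda\operatorname{Ent}V+\mathbf EG^+_{\lambda,u}(V)-G^+_{\lambda,u}(\mathbf EV).\tag{5}$$

**Proof.** Let $h(v)=v^2-\lambda v\log v$, so that $\operatorname{Var}V-\lambda\operatorname{Ent}V=\mathbf Eh(V)-h(\mathbf EV)$. The function $h$ is concave on $[0,\lambda/2]$ and convex on $[\lambda/2,\infty)$. If $\ell_u$ is its tangent at $u$, then $G_{\lambda,u}=h-\ell_u$. In particular, $G_{\lambda,\lambda/2}\le0$ on $[0,\lambda/2]$.

For $u\ge\lambda/2$, the function $h-G^+_{\lambda,u}=\min(h,\ell_u)$ is concave on $[0,\lambda/2]$, equals $\ell_u$ on $[\lambda/2,\infty)$, and never exceeds $\ell_u$. It is therefore concave, and Jensen's inequality gives (5). Thus (c) implies (a), which implies (b).

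Assume (b). If $\Phi=\infty$ on $(\lambda/2,\infty)$, take $u=\lambda/2$. Otherwise, consider the convex set of points $(\mathbf EV,\mathbf E[h-\Phi](V))$ with $\mathbf E\Phi(V)<\infty$. It is disjoint from the open convex set $\{(v,y):v>\lambda/2,\ y>h(v)\}$, and no vertical line separates the two. Hence there is an affine $\ell$ with $h-\Phi\le\ell$ everywhere and $\ell\le h$ on $[\lambda/2,\infty)$.

Let $u$ minimize $h-\ell$ on $[\lambda/2,\infty)$. If $u>\lambda/2$, then $\ell\le\ell_u$ everywhere. If $u=\lambda/2$, then $\ell\le\ell_u$ on $[u,\infty)$, while $G_{\lambda,u}\le0$ on $[0,u]$. In both cases $\Phi\ge G_{\lambda,u}$. Evaluating at $0$ gives $u\le\lambda$. ∎

**Lemma 2.** *Let $1/\varepsilon\ge2$ be an integer. There is a set $\Theta$ of admissible pairs with finite continuous gauges such that:*

*(i) at most $C\varepsilon^{-10}$ of them have $\lambda$ in any given interval $[x,2x]$;*

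*(ii) for every admissible $(\lambda_0,\Phi_0)$, some $(\lambda,\Phi)\in\Theta$ satisfies $\lambda_0\le\lambda\le(1+4\varepsilon)\lambda_0$ and $\Phi\le(1+\varepsilon)\Phi_0$.*

**Proof.** The dilation $(\lambda,\Phi)\mapsto(\tau\lambda,\tau^2\Phi(\cdot/\tau))$ preserves admissibility and multiplies the point $u$ of Lemma 1 by $\tau$. For $\tau\ge1$, the new gauge is at most $\tau\Phi$. At the cost of a factor $1+\varepsilon$ in both components, we may thus assume that $u$ is an integer power of $1+\varepsilon$.

It now suffices to treat $u=1$, $\lambda_0\in[1,2]$, and to find, in a fixed list of $C\varepsilon^{-9}$ admissible pairs, one with $\lambda_0\le\lambda\le\lambda_0+2\varepsilon$ and $\Phi\le\Phi_0$. The set $\Theta$ will consist of the dilations of this list by the integer powers of $1+\varepsilon$.

Round $\lambda_0+\varepsilon$ up to a multiple of $\varepsilon$, and let $\lambda$ be the minimum of the result and $2$. Put $G=G_{\lambda,1}$, so that $G\le G_{\lambda_0,1}\le\Phi_0$. If $\lambda=2$, then $G^+$ is convex and we take $\Phi=G^+$.

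Otherwise $1+\varepsilon\le\lambda\le2-\varepsilon$. On $[0,\lambda/2]$ we have $v\log v-v+1\ge(1-v)^2/2\ge\varepsilon^2/8$. Therefore $G+\eta\le\Phi_0$ there, with $\eta=\varepsilon^3/8$. Since $G$ is concave on that interval, separation gives an affine $\ell$ with
$$G+\eta\le\ell\ \text{ on }[0,\lambda/2],\qquad \ell\le\Phi_0\ \text{ on }[0,\infty).$$
As $G(0)=1-\lambda$ and $G(\lambda/2)\ge0$, the intercept of $\ell$ lies in $[-1,0]$ and its slope is nonnegative. Round both down to multiples of $\eta/2$, and then cap the slope at $32/\varepsilon^2$.

The new line $\ell'$ satisfies $\ell'\le\Phi_0$, and $\max(0,\ell')\ge G$ on $[0,\lambda/2]$. Indeed, rounding costs at most $\eta$ on that interval. If the cap is active, then $\ell'\ge1\ge G$ on $[\varepsilon^2/16,\lambda/2]$, while for $v\le\varepsilon^2/16$,
$$G(v)\le1-\lambda+\lambda v\log(e/v)\le-\varepsilon+4\sqrt v\le0.$$

Take $\Phi=\max(0,\ell',G)$. This function is convex on $[\lambda/2,\infty)$. It dominates the convex function $\max(0,\ell')$ and coincides with it on $[0,\lambda/2]$. Hence $\Phi$ is convex, and $G\le\Phi\le\Phi_0$. There are at most $C\varepsilon^{-1}\varepsilon^{-3}\varepsilon^{-5}$ choices of $\lambda$, intercept and slope. ∎

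The next lemma is a form of the minimax theorem.

**Lemma 3.** *Let $r:\mathcal D\to[0,\infty)$. Suppose that, for every finitely supported prior on $\mathcal D$, the Bayes risk under squared $L_2$ loss is at most the prior mean of $r$. Then some estimator satisfies $\mathbf E_p\|\tilde p-p\|^2\le r(p)$ for all $p\in\mathcal D$.*

**Proof.** For a finite $F\subset\mathcal D$, the vectors in $\mathbf R^F$ that dominate the risk vector of some estimator form a convex, upward closed set. Its closure contains $(r(p))_{p\in F}$, since otherwise separation would give a prior violating the hypothesis. Thus the sets
$$\mathcal E(p,\delta)=\{\hat p:\mathbf E_p\|\hat p-p\|^2\le r(p)+\delta\},\qquad p\in\mathcal D,\ \delta>0,$$
have the finite intersection property. Fix an everywhere positive $p_*\in\mathcal D$. In the Hilbert space $L_2(\mathbf P_{p_*};L_2(\mathbf R^d))$, the sets $\mathcal E(p,\delta)\cap\mathcal E(p_*,1)$ are bounded and convex, and they are closed by Fatou's lemma. They are weakly compact, so they have a common point. ∎

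Until the end of the proof of Theorem 1, $p$ is drawn from a finitely supported prior and, given $p$, the variables $X_1,\dots,X_{n+1}$ are i.i.d. with density $p$. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. Sums over $i$ run over the $\bar n$ values $n_1,\dots,n$.

Let $B$ be an event determined by $p$, and let $U$ be a finitely valued function of $(p,X_1,\dots,X_{n_1})$. Given $\mathcal F_i$, $U$ and $B$, the density of $X_{i+1}$ is $g_i=\mathbf E[p\mid\mathcal F_i,U,B]$. The chain rule for mutual information gives
$$\sum_i\mathbf E\Big[1_B\int\operatorname{Ent}\big(g_i(x)\mid\mathcal F_i,B\big)dx\Big]=\mathbf P(B)\sum_iI(U;X_{i+1}\mid\mathcal F_i,B)\le\mathbf E\Big[1_B\log\frac1{\pi_U}\Big]\tag{6}$$
for any weights $\pi$ on the values of $U$ on $B$ with sum at most one. Indeed, the sum of the informations is at most the Shannon entropy of $U$ given $B$.

We shall apply (1) with a pair that depends on $p$. The following lemma bounds the cost of not knowing this pair. It places no restriction on the range of the scale $\Lambda$.

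**Lemma 4.** *Let $\theta$ be a function of $p$, and let $\Lambda\in\{2^k:k\in\mathbf Z\}$ be a function of $\theta$. Suppose that at most $K$ values of $\theta$ share any value of $\Lambda$, and that $\bar n\|(p-\Lambda)_+\|^2\le D\Lambda$ almost surely, where $D\ge e^8$ is a constant. Put $a_i=\mathbf E[p\mid\mathcal F_i]$ and $b_i=\mathbf E[p\mid\mathcal F_i,\theta]$. Then*
$$\sum_i\mathbf E\|b_i-a_i\|^2\le\sum_i\mathbf E\|(b_i-\Lambda)_+\|^2+C\log(KD)\,\mathbf E\Lambda.\tag{7}$$

**Proof.** *Step 1: decomposition by height.* For $s\in\{2^k:k\in\mathbf Z\}$, let $\psi_s(v)=(v-s)_+^2-(v-2s)_+^2$. This function is nonnegative, nondecreasing and convex, with $\psi_s''(v)\le4s/v$. Also $\sum_s\psi_s(v)=v^2$ and $\sum_{s\ge\Lambda}\psi_s(v)=(v-\Lambda)_+^2$. Therefore
$$\mathbf E\|b_i-a_i\|^2-\mathbf E\|(b_i-\Lambda)_+\|^2=\sum_s\Delta_{s,i},\qquad \Delta_{s,i}=\mathbf E\int\big[1_{\{\Lambda>s\}}\psi_s(b_i)-\psi_s(a_i)\big].$$

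Fix $s$, write $\psi=\psi_s$, and define
$$B_1=\{\Lambda>s\},\qquad B_2=\{s/D^2<\Lambda\le s\},\qquad B_3=\{\Lambda\le s/D^2\}.$$
Suppressing the index $i$, put $w_k=\mathbf P(B_k\mid\mathcal F_i)$ and $\beta_k=\mathbf E[p\mid\mathcal F_i,B_k]$. If $w_k=0$, let $\beta_k$ be any fixed element of $\mathcal D$. Then
$$\Delta_{s,i}=\mathbf E\int1_{B_1}[\psi(b_i)-\psi(\beta_1)]+\mathbf E\int[w_1\psi(\beta_1)-\psi(a_i)].\tag{8}$$

Since $4sv\log v-\psi(v)$ is convex, $\mathbf E\psi(V)-\psi(\mathbf EV)\le4s\operatorname{Ent}V$. Apply (6) on $B_1$, with $U=\theta$ and $\pi_\theta=s/(K\Lambda)$. The first term of (8), summed over $i$, is then at most
$$4s\,\mathbf E[1_{B_1}\log(K\Lambda/s)].\tag{9}$$

For the second term we claim that, pointwise,
$$w_1\psi(\beta_1)-\psi(a_i)\le4s\Big[w_1w_2\frac{(\beta_1-\beta_2)_+^2}{\beta_1}+w_1w_3\beta_11_{\{\beta_1>s\}}\Big],\tag{10}$$
with $0/0=0$. Write $a_i=w_1\beta_1+(1-w_1)\alpha$. The left side is nonpositive unless $w_1<1$ and $\beta_1>\max(s,\alpha)$. In that case, add $(1-w_1)\psi(\alpha)\ge0$ and use the tangents at $\beta_1$ and $\alpha$. This bounds the left side by
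$$w_1(1-w_1)(\beta_1-\alpha)\big(\psi'(\beta_1)-\psi'(\alpha)\big).$$
Moreover,
$$\psi'(\beta_1)-\psi'(\alpha)\le2\big(\min(\beta_1,2s)-\min(\alpha,2s)\big)\le4s(\beta_1-\alpha)/\beta_1.$$
Finally, convexity gives $(1-w_1)(\beta_1-\alpha)^2\le w_2(\beta_1-\beta_2)_+^2+w_3\beta_1^2$. This proves (10).

*Step 2: the event $B_2$.* We have $\operatorname{Var}V\le2(\max V)\operatorname{Ent}V$. Apply this where $\beta_1>\beta_2$, to the variable taking the values $\beta_1,\beta_2$ with probabilities proportional to $w_1,w_2$. Then use (6) on $B_1\cup B_2$, with $U=1_{B_1}$ and weights $\pi_1=D^{-2}$, $\pi_0=1-D^{-2}$. We get
$$\sum_i\mathbf E\Big[w_1w_2\int\frac{(\beta_1-\beta_2)_+^2}{\beta_1}\Big]\le4\mathbf P(B_1)\log D+4D^{-2}\mathbf P(B_2).\tag{11}$$

*Step 3: the event $B_3$.* Let $A_i=\{x:\beta_1(x)>s\}$ and $\mu_i=\int_{A_i}\beta_1\le1$, with $\beta_1$ taken at time $i$. Set
$$S_i=\sum_{n_1\le j<i}\big(1_{\{X_{j+1}\in A_j\}}-\mu_j/2\big).$$
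These quantities are $\mathcal F_i$-measurable, so
$$\mathbf E[w_1w_3\mu_i]\le\mathbf E[1_{B_1}\mu_i1_{\{S_i\le4\}}]+\mathbf E[1_{B_3}\mu_i1_{\{S_i>4\}}].\tag{12}$$
Given $\mathcal F_i$ and $B_1$, the event $X_{i+1}\in A_i$ has probability $\mu_i$. Hence
$$\mathbf E[e^{-S_{i+1}}\mid\mathcal F_i,B_1]=e^{-S_i}e^{\mu_i/2}\big(1-(1-e^{-1})\mu_i\big)\le e^{-S_i}e^{-\mu_i/8}\le e^{-S_i}(1-\mu_i/16).$$
Telescoping gives $\sum_i\mathbf E[\mu_ie^{-S_i}\mid B_1]\le16$. The first term in (12) therefore sums to at most $16e^4\mathbf P(B_1)$.

Now condition on a value of $p$ in $B_3$, and put $\delta=(D\Lambda/s)^{1/2}\le e^{-4}$. Since $\delta s=D\Lambda/\delta\ge2\Lambda$,
$$\int(p-\delta s)_+\le\frac{\|(p-\Lambda)_+\|^2}{4(\delta s-\Lambda)}\le\frac{D\Lambda}{\bar n\delta s}=\frac\delta{\bar n}.$$
The measure of $A_i$ is at most $\mu_i/s$, so $\int_{A_i}p\le\delta(\mu_i+1/\bar n)$. For $Y_i=\delta^{-S_i}e^{-(i-n_1)/\bar n}$ it follows that
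$$\mathbf E[Y_{i+1}\mid\mathcal F_i,p]\le Y_i\,\delta^{\mu_i/2}e^{-1/\bar n}(1+\mu_i+1/\bar n)\le Y_ie^{-\mu_i}\le Y_i(1-\mu_i/2).$$
Thus $\sum_i\mathbf E[\mu_iY_i\mid p]\le2$. As $1_{\{S_i>4\}}\le e\delta^4Y_i$, the second term in (12) sums to at most $2e\,\mathbf E[1_{B_3}D^2\Lambda^2/s^2]$.

*Step 4: summation.* Combining (8)–(12) with these two bounds,
$$\sum_i\Delta_{s,i}\le C\,\mathbf E\Big[1_{\{s<\Lambda\}}\,s\log\frac{KD\Lambda}s+1_{\{s<D^2\Lambda\}}\frac s{D^2}+1_{\{s\ge D^2\Lambda\}}\frac{D^2\Lambda^2}s\Big].$$
Over dyadic $s$, the three terms sum to at most $C\Lambda\log(KD)$, $2\Lambda$ and $2\Lambda$, respectively. ∎

**Proof of Theorem 1.** Let $\varepsilon=1/\lceil2\log^{1/4}M\rceil$ and write $\rho=\rho(p,t)$. For each $p\in\mathcal D$, take an admissible pair with value at most $(1+\varepsilon)\rho$, increase its first component by $\varepsilon\rho/t$, and apply Lemma 2. This gives $\theta(p)=(\lambda,\Phi)\in\Theta$ with
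$$\lambda t\ge\varepsilon\rho,\qquad \lambda t+\int\Phi(p)\le(1+10\varepsilon)\rho.\tag{13}$$
To each $\theta$ attach a function $G=G_{\lambda,u}\le\Phi$ from Lemma 1, and the power of two $\Lambda\in[\lambda/\varepsilon,2\lambda/\varepsilon)$. We have $G(\Lambda)\ge0$, $G'(\Lambda)\ge0$, and $G''\ge2-\varepsilon$ on $[\Lambda,\infty)$. Hence
$$(v-\Lambda)_+^2\le(1+\varepsilon)G^+(v)\quad\text{for all }v\ge0.\tag{14}$$
By (13) and (14), $\bar n\|(p-\Lambda)_+\|^2\le9\bar n\rho\le9\Lambda\log M$. Lemma 4 thus applies, for any finitely supported prior, with $K=C\varepsilon^{-10}$ and $D=e^8+9\log M$.

Add the candidate $p_0=0$, and let $J$ be the first minimizer of $\|p_N-p\|$ over $0\le N\le M$. Put $c_i=\mathbf E[p\mid\mathcal F_i,\theta,J]$. For $n_1\le i\le n$, the function $p_J$ is determined by $\mathcal F_i$ and $J$. By orthogonality, the Bayes risk $R=\mathbf E\|p-a_n\|^2$ satisfies
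$$R\le\mathbf E\|p-a_i\|^2\le\mathbf E\|p-p_J\|^2+\mathbf E\|c_i-b_i\|^2+\mathbf E\|b_i-a_i\|^2.\tag{15}$$
Apply (5) to $V=c_i(x)$, conditionally on $(\mathcal F_i,\theta)$, and integrate in $x$. Using (6) with $U=J$ on each level set of $\theta$, we obtain
$$\sum_i\mathbf E\|c_i-b_i\|^2\le\log(M+1)\,\mathbf E\lambda+\sum_i\mathbf E\int\big[G^+(c_i)-G^+(b_i)\big].\tag{16}$$

Since $G^+\le\Phi$, and $\Phi$ is convex and determined by $\theta$, both $\mathbf E\int G^+(c_i)$ and $\mathbf E\int G^+(b_i)$ are at most $\mathbf E\int\Phi(p)$. By (14), the negative term in (16) cancels $\mathbf E\|(b_i-\Lambda)_+\|^2$ in (7), up to $\varepsilon\mathbf E\int\Phi(p)$. Averaging (15) over $i$ gives
$$R\le\mathbf E\|p-p_J\|^2+(1+\varepsilon)\mathbf E\int\Phi(p)+\frac{\log(M+1)+C\varepsilon^{-1}\log(KD)}{\log M}\,\mathbf E[\lambda t].$$
The fraction is at most $1+C\varepsilon$. By (13), $R\le\mathbf Er(p)$, where
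$$r(p)=\mathbf E_p\min_{0\le N\le M}\|p_N-p\|^2+(1+C\varepsilon)\rho(p,t).$$
This function is finite because $p_0=0$, and it does not depend on the prior. Lemma 3 completes the proof. ∎

When a bound $L$ on $p$ is known, there is an explicit procedure. It is an instance of the aggregating algorithm of Vovk (1998), followed by averaging; the point is to use a weighted *quadratic* mean. Put $f_N=\min((p_N)_+,L)$ and $Q(f,x)=\|f\|^2-2f(x)$. For $n_1\le i\le n$, define probability weights and functions by
$$w_{N,i}\propto\exp\Big(-\frac1{2L}\Big[\|f_N\|^2+\sum_{n_1<j\le i}Q(f_N,X_j)\Big]\Big),\qquad \hat f_i=\Big(\sum_{N=1}^Mw_{N,i}f_N^2\Big)^{1/2}.$$

**Proposition 1.** *If $\|p\|_\infty\le L$, then $\hat f=\bar n^{-1}\sum_i\hat f_i$ satisfies*
$$\mathbf E_p\|\hat f-p\|^2\le\mathbf E_p\min_{1\le N\le M}\|p_N-p\|^2+2Lt.$$

**Proof.** Let $X_{n+1}$ be an auxiliary observation, and put $W_i=\sum_N\exp\big(-\frac1{2L}\sum_{n_1<j\le i}Q(f_N,X_j)\big)$. The function $y\mapsto e^{\sqrt y}$ is concave on $[0,1]$. Jensen's inequality in the numerator and in the denominator gives
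$$\frac{W_{i+1}}{W_i}=\frac{\sum_Nw_{N,i}\,e^{f_N(X_{i+1})/L}}{\sum_Nw_{N,i}\,e^{\|f_N\|^2/(2L)}}\le\exp\Big(-\frac{Q(\hat f_i,X_{i+1})}{2L}\Big).$$
Since $W_{n_1}=M$, we get $\sum_iQ(\hat f_i,X_{i+1})\le\sum_iQ(f_N,X_{i+1})+2L\log M$ for every $N$. Take expectations given $X_1,\dots,X_{n_1}$. The result follows from convexity of the squared norm and from $\|f_N-p\|\le\|p_N-p\|$. ∎

## 3 Optimality of the remainder

In this section $n_1=0$, so $t=(\log M)/(n+1)$. For two densities, write $p'\prec p$ if
$$\int(p'-s)_+\le\int(p-s)_+\quad\text{for all }s\ge0.$$
This is the usual majorization order: $p'$ is no more concentrated than $p$.

**Theorem 2.** *For every $p\in\mathcal D$, $n\ge1$ and $M\ge2$, there are densities $p_1,\dots,p_M\prec p$ such that every estimator $\hat p$ satisfies*
$$\max_{1\le N\le M}\mathbf E_{p_N}\|\hat p-p_N\|^2\ge\max\Big\{\frac1{60},\ 1-\frac8{\log^{1/4}M}\Big\}\rho(p,t).$$

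Here the true density is one of the candidates. A leading constant larger than one in (4) would therefore not reduce the minimax remainder.

**Proof.** Write $\rho=\rho(p,t)$ and fix $0<\varepsilon<1/3$.

*Step 1: reduction to a simple function.* Let $f_j\uparrow p$ be nonnegative simple functions. We claim that $\rho(f_j,t)\uparrow\rho$. Suppose that $\rho(f_j,t)<r$ for all $j$, and let $1/\eta\ge2$ be an integer. As in (13), Lemma 2 provides for each $j$ a pair in $\Theta$ with $\lambda t\ge\eta r$ and $\lambda t+\int\Phi(f_j)\le(1+10\eta)r$. Only finitely many pairs can occur, so one occurs infinitely often. Monotone convergence gives $\rho\le(1+10\eta)r$, and the claim follows.

Fix a simple $f$ with $0\le f\le p$ and $\rho(f,t)\ge(1-\varepsilon)\rho$. Denote its values by $0=v_0<\dots<v_r$.

*Step 2: duality.* Put $\lambda_0=\varepsilon\rho/t$. Consider finite, possibly empty, systems $(m_k,V_k)$ with $m_k>0$, $V_k\le v_r$ and $\mathbf EV_k\ge\lambda_0/2$. Define
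$$\mathsf V=\sum_km_k\operatorname{Var}V_k,\qquad \mathsf H=\sum_km_k\operatorname{Ent}V_k,\qquad F(s)=\sum_km_k\mathbf E(V_k-s)_+.$$
Let $\mathsf V^*$ be the supremum of $\mathsf V$ subject to
$$\mathsf H\le t,\qquad F(v_l)\le\int(f-v_l)_+\quad(0\le l<r).\tag{17}$$
We have $\mathsf V^*\le v_r$. The attainable vectors $(\mathsf V,\mathsf H,F(v_0),\dots,F(v_{r-1}))$ form a convex cone, and the empty system satisfies (17) strictly. Lagrange duality thus gives multipliers $\lambda,\xi_0,\dots,\xi_{r-1}\ge0$ for which the supremum of the Lagrangian equals $\mathsf V^*$.

Let $\Phi(v)=\sum_l\xi_l(v-v_l)_+$ on $[0,v_r]$, and $\Phi=\infty$ beyond. Because the supremum is over a cone, $\lambda t+\int\Phi(f)=\mathsf V^*$, and the inequality in (1) holds whenever $\mathbf EV\ge\lambda_0/2$. By Lemma 1(b), the pair $(\lambda+\lambda_0,\Phi)$ is admissible. Consequently $\mathsf V^*\ge\rho(f,t)-\lambda_0t\ge(1-2\varepsilon)\rho$.

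Reducing the $m_k$ if necessary, we obtain a system satisfying (17) and
$$(1-3\varepsilon)\rho\le\mathsf V\le\rho.\tag{18}$$
The function $F$ is convex and vanishes for $s\ge v_r$, while $\int(f-s)_+$ is affine between consecutive $v_l$. So (17) implies $F(s)\le\int(f-s)_+$ for all $s\ge0$.

*Step 3: the densities.* Take any system satisfying (17), and choose disjoint boxes of volumes $m_k$. On the $k$th box, equipped with the uniform law, let $p_1,\dots,p_M$ be independent copies of $V_k$.

Outside the boxes, all the $p_N$ equal one function, made of two parts with disjoint supports. The first is a rearrangement of $p-f$, obtained by translating unit cubes into a half-space away from the boxes. The second is the constant $\nu/\sigma$ on a set of measure $\sigma$, where $\nu=\int f-F(0)\ge0$ and $\sigma$ is the measure of $\{f>0\}$.

Each $p_N$ is a density. If $s\sigma<\nu$, then $F(s)+\nu-s\sigma\le\int f-s\sigma\le\int(f-s)_+$. Hence, for every $s\ge0$,
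$$\int(p_N-s)_+=F(s)+(\nu-s\sigma)_++\int(p-f-s)_+\le\int(f-s)_++\int(p-f-s)_+\le\int(p-s)_+.$$
Thus $p_N\prec p$.

Let $\bar p$ equal $\mathbf EV_k$ on the $k$th box and agree with the $p_N$ elsewhere. It is a density. The functions $p_N-\bar p$ are orthogonal with squared norm $\mathsf V$, and $\int p_N\log(p_N/\bar p)=\mathsf H$. Draw the true index $J$ uniformly, and let $w_N$ be the posterior probabilities. The Bayes risk equals
$$\mathsf V\Big(1-\mathbf E\sum_Nw_N^2\Big)=\mathsf V(1-\mathbf Ew_J).\tag{19}$$

*Step 4: the two constants.* Take $\varepsilon=\log^{-1/4}M$; we may assume $\varepsilon<1/8$. Multiply the $m_k$ of (18) by $1-2\varepsilon$, and put $Z_N=\prod_{i=1}^n(p_N/\bar p)(X_i)$. Under $p_N$, the mean of $\log Z_N$ is $n\mathsf H\le(1-2\varepsilon)\log M$. Since $v\log^2v\le(v-1)^2$, its variance is at most
$$n\sum_km_k\frac{\operatorname{Var}V_k}{\mathbf EV_k}\le\frac{2n\rho}{\lambda_0}\le\frac{2\log M}{\varepsilon}.$$
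Chebyshev's inequality gives $\mathbf P(Z_J>M^{1-\varepsilon})\le2/(\varepsilon^3\log M)=2\varepsilon$. Also,
$$\mathbf E\big[w_J1_{\{Z_J\le M^{1-\varepsilon}\}}\big]=\frac1M\mathbf E_{\bar p}\sum_NZ_Nw_N1_{\{Z_N\le M^{1-\varepsilon}\}}\le M^{-\varepsilon}\le\varepsilon.$$
So (19) is at least $(1-5\varepsilon)(1-3\varepsilon)\rho\ge(1-8\varepsilon)\rho$.

For the other constant, take $\varepsilon=1/6$ and divide the $m_k$ of (18) by $3$. Then $\mathsf V\ge\rho/6$. Apply Fano's inequality to a draw from the posterior, which equals $J$ with probability $\omega=\mathbf Ew_J$:
$$\omega\log M-h_2(\omega)\le I(J;X_1,\dots,X_n)\le n\mathsf H\le\tfrac13\log M,$$
where $h_2$ is the binary entropy. Since $h_2(0.9)<\frac12\log2$, this forces $\omega<0.9$. Hence (19) is at least $\rho/60$. ∎

For a nonempty class $\mathcal P\subset\mathcal D$, define the minimax remainder
$$\mathcal R_{n,M}(\mathcal P)=\sup_{p_1,\dots,p_M\in L_2}\ \inf_{\hat p}\ \sup_{p\in\mathcal P}\Big\{\mathbf E_p\|\hat p-p\|^2-\min_N\|p_N-p\|^2\Big\}.$$
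Call $\mathcal P$ *solid* if $p'\prec p\in\mathcal P$ implies $p'\in\mathcal P$. Theorems 1 and 2 give at once the following.

**Corollary 1.** *If $\mathcal P$ is solid and $\sup_{p\in\mathcal P}\rho(p,t)<\infty$, then*
$$\max\Big\{\frac1{60},\ 1-\frac8{\log^{1/4}M}\Big\}\le\frac{\mathcal R_{n,M}(\mathcal P)}{\sup_{p\in\mathcal P}\rho(p,t)}\le1+\frac C{\log^{1/4}M}.$$
*The upper bound is achieved by an aggregate that does not depend on $\mathcal P$.*

The balls $\mathcal P_q(L)=\{p\in\mathcal D:\|p\|_q\le L\}$, $2<q\le\infty$, are solid. For finite $q$ this holds because $v^q$ is a positive mixture of the functions $(v-s)_+$. We now evaluate their minimax remainders.

**Corollary 2.** *(i) As $M\to\infty$, uniformly in $n$, $d$ and $L>0$,*
$$\mathcal R_{n,M}(\mathcal P_\infty(L))\sim L\Psi(t),$$
*where the graph of $\Psi$ is parametrized by $z\in(0,1)$ as follows:*
$$u=\frac{1-z+z\log z}{z-1-\log z},\qquad t=\frac{(1-u)z\log z}{(1-z)u}-\log u,\qquad \Psi(t)=\frac{(1-u)(u-z)}u.\tag{20}$$
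*One has $\Psi(t)\sim2t$ as $t\to0$, and $\Psi(t)\to1$ as $t\to\infty$.*

*(ii) Fix $2<q<\infty$ and $L>0$, and put $\alpha=1/(q-1)$. As $M\to\infty$ and $t\to0$,*
$$\mathcal R_{n,M}(\mathcal P_q(L))\sim\kappa_qL^{q\alpha}t^{1-\alpha},\qquad \kappa_q=\sup_{V\text{ nonconstant}}\frac{\operatorname{Var}V}{(\operatorname{Ent}V)^{1-\alpha}(\mathbf EV^q)^\alpha}\in(0,3].$$

**Proof.** By Corollary 1, it suffices to evaluate the supremum of $\rho$ on each ball.

(i) By dilation we may take $L=1$. The value of $u$ in (20) solves $\int_z^1(v-z)(v-u)v^{-2}dv=0$, so $z<u<1$. Put $\lambda=u+z$ and $G=G_{\lambda,u}$. Then
$$\big(G(v)/v\big)'=(v-z)(v-u)/v^2.$$
Thus $G(v)/v$ attains its maximum $\gamma\ge0$ on $(0,1]$ at both $z$ and $1$. By Lemma 1, the gauge equal to $\gamma v$ on $[0,1]$ and to $\infty$ beyond forms an admissible pair with $\lambda$.

Let $V$ take the values $z$ and $1$ and have mean $u$. The last two expressions in (20) are $\operatorname{Ent}V/u$ and $\operatorname{Var}V/u$. Also $\operatorname{Var}V-\lambda\operatorname{Ent}V=\mathbf EG(V)=\gamma u$. For this value of $t$ and every density $p\le1$, we get $\rho(p,t)\le\lambda t+\gamma=\operatorname{Var}V/u$.

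Conversely, every admissible $(\lambda',\Phi')$ satisfies $\operatorname{Var}V\le\lambda'\operatorname{Ent}V+u\Phi'(1)$. So equality holds for the uniform density on $[0,1]^d$.

The function $z\mapsto t$ is continuous and positive, with limits $\infty$ at $0$ and $0$ at $1$. Hence every $t>0$ is covered. The stated limits of $\Psi$ follow from $2z\le\operatorname{Var}V/\operatorname{Ent}V\le2$, and from $u\to0$ and $z/u\to0$ as $z\to0$.

(ii) Remark 1 gives $\operatorname{Var}V\le2u\operatorname{Ent}V+u^{2-q}\mathbf EV^q$ for every $u>0$. Choosing $u^{q-1}=\mathbf EV^q/\operatorname{Ent}V$ shows that $\kappa_q\le3$. With $y=L^q/t$, the weighted arithmetic–geometric mean inequality shows that the pair
$$\lambda=\kappa_q(1-\alpha)y^\alpha,\qquad\Phi(v)=\kappa_q\alpha y^{\alpha-1}v^q$$
is admissible. Hence $\rho(p,t)\le\kappa_qL^{q\alpha}t^{1-\alpha}$ on $\mathcal P_q(L)$, for all $t>0$.

Conversely, fix a nonconstant $V$ and $0<L'<L$. Rescale $V$ and choose $m$ so that $m\operatorname{Ent}V=t$ and $m\mathbf EV^q=(L')^q$. The ratio $\mathbf EV/\operatorname{Ent}V$ is invariant under rescaling, so $m\mathbf EV<1$ for small $t$. Let $p$ be distributed as $V$ on a set of measure $m$, and spread the remaining mass thinly enough that $\|p\|_q\le L$. By (3),
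$$\rho(p,t)\ge m\operatorname{Var}V=\frac{\operatorname{Var}V}{(\operatorname{Ent}V)^{1-\alpha}(\mathbf EV^q)^\alpha}\,(L')^{q\alpha}t^{1-\alpha}.$$
The fraction is also invariant under rescaling. Let $t\to0$, and then optimize over $V$ and $L'$. ∎

**Remark 2.** By Corollary 2(i), the explicit aggregate of Proposition 1 is asymptotically minimax on $\mathcal P_\infty(L)$, constant included, when $M\to\infty$ and $\log M=o(n)$. For bounded $M$, Corollary 1 determines the minimax remainder only up to absolute constants.

## 4 Application to a multiple index model

As an illustration, consider the model of Samarov and Tsybakov (2005):
$$p(x)=\phi_d(x)\,g(B^Tx),\qquad x\in\mathbf R^d,\ d\ge2.$$
Here $\phi_d$ is the standard normal density, $B$ is a $d\times m$ matrix with orthonormal columns, and $m$, $B$, $g$ are unknown. They obtained the rate $n^{-4/(m+4)}$ when $g$ and its first two derivatives are bounded. We use the following weaker condition, which allows unbounded $p$ when $m\ge4$.

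**Assumption 1.** *The density $f=\phi_mg$ of $B^TX_1$ belongs to the Sobolev space $H^2(\mathbf R^m)$ and has a finite second moment.*

Take $n_2=\lfloor n/\log n\rfloor$ and $h_k=n^{-1/(k+4)}$. For an orthogonal projector $\Pi$ of rank $k$, let $\hat p_\Pi$ be the average over $i\le n_1$ of the normal densities with mean $\Pi X_i$ and covariance $h_k^2\Pi+I_d-\Pi$. For each $k=1,\dots,d$, choose a minimal $n^{-d-1}$-net, in operator norm, of the projectors of rank $k$. The total number $M$ of points is at most polynomial in $n$. Let $\tilde p$ be the aggregate of Theorem 1 for the corresponding estimators.

**Theorem 3.** *For fixed $d$ and $p$ satisfying Assumption 1, as $n\to\infty$,*
$$\mathbf E\|\tilde p-p\|^2\le\mathbf E\|\hat p_{BB^T}-p\|^2+O\Big(\Big(\frac{\log^2n}n\Big)^{8/(m+8)}\Big)=O\big(n^{-4/(m+4)}\big).$$

**Proof.** Put $\Pi=BB^T$ and $h=h_m$. In coordinates adapted to $\Pi$, both $p$ and $\hat p_\Pi$ contain the factor $\phi_{d-m}$. The other factors are $f$ and its Gaussian kernel estimator. The usual bias and variance bounds on $H^2$ give
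$$\mathbf E\|\hat p_\Pi-p\|^2=O(h^4+n^{-1}h^{-m})=O(n^{-4/(m+4)}).$$

Let $\Pi'$ be the point of the rank $m$ net closest to $\Pi$. At frequency $\xi$, the Fourier transforms of the $i$th terms of $\hat p_\Pi$ and $\hat p_{\Pi'}$ differ by at most
$$n^{-d-1}\big(|\xi||X_i|+|\xi|^2/2\big)e^{-h^2|\xi|^2/2}.$$
Plancherel's theorem and the moment condition give $\mathbf E\|\hat p_{\Pi'}-\hat p_\Pi\|^2=O(n^{-2d-2}h^{-d-4})=O(n^{-2})$. The oracle term in (4) is therefore at most $\mathbf E\|\hat p_\Pi-p\|^2+O(1/n)$.

By the Sobolev embedding, $f$ belongs to $L_q$ for $q=2+8/m$, and hence so does $p$. The upper bound in the proof of Corollary 2(ii) gives $\rho(p,t)=O(t^{8/(m+8)})$, where $t=O(\log^2n/n)$. Since $8/(m+8)>4/(m+4)$, the result follows from Theorem 1. ∎
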